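# Sharp Limits of the B-Path Condition for the Sensor Location Problem on Planar Networks

Claude

*Autonomous unpublished manuscript*

**Abstract:** Morrison and Martonosi (2011) show that sensors can determine the traffic flow on a two-way road network only if its $k$ unmonitored centroids are linked to the sensors by vertex-disjoint *B-paths*. The condition is sufficient when the unmonitored components are trees, but not in general. We determine exactly how far from sufficient it can be on connected planar networks with positive turning ratios. If the paths end at $s$ sensors, with $d_i\ge1$ of them at the $i$th, then the space of undetermined flows has dimension at most $\sum_i\lfloor d_i/2\rfloor+s-1$. For every choice of the $d_i$, some planar network attains this bound with traffic splitting equally at each intersection. In particular, a planar network can have $k$ disjoint B-paths while its sensors reveal only one of the $k$ degrees of freedom of the flow. On rectangular grids satisfying the condition, the largest dimension over all grid sizes, placements and positive turning ratios is exactly $\lfloor(3k-2)/4\rfloor$.

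## 1 Introduction

A traffic sensor reveals more than the counts at its own intersection. Conservation of vehicles and known turning ratios carry its readings to roads that nobody observes. The Sensor Location Problem (SLP) of Bianco et al. (2001) asks for the fewest monitored intersections from which the whole flow can be recovered. A planner would like to judge a proposed placement from the road map alone, and so needs to know what the map can guarantee.

Morrison and Martonosi (2011) correct a counting criterion of Bianco et al. (2001). They prove that the unmonitored centroids must be joined to the neighbors of the sensors by disjoint paths, and that such paths suffice when the unmonitored components are trees. They also give a network with two such paths whose flow is not calculable. When they apply the test to a city grid, it is inconclusive on a component that passes it but contains cycles.

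We measure how much can remain unknown in that situation. On a planar network, a sensor that receives $d\ge1$ of the paths guarantees $\lceil d/2\rceil-1$ independent measurements. These amounts add over the sensors, and the network as a whole guarantees one more (Theorem 5.1). No better guarantee in terms of these numbers is possible, even with equal turning ratios (Theorem 6.1). On a rectangular grid, $k$ disjoint paths guarantee $\lceil(k+2)/4\rceil$ independent measurements, which is best possible when arbitrary positive turning ratios are allowed (Theorem 7.1).

Earlier results relating ranks to disjoint paths assume either generic weights or special positions for the terminals. Van der Woude (1991) and Hendrickx et al. (2019) identify the generic rank of a transfer matrix with a number of disjoint paths. For planar networks with arbitrary positive weights, the corresponding statement holds when the two terminal sets lie on disjoint arcs of one face (Curtis et al., 1998; see also Fomin, 2001). Our examples show that without this restriction the rank can be one, however many disjoint paths there are. We know of no earlier sharp bound for terminals placed anywhere in a planar network.

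Section 2 fixes the model, Section 3 recalls the B-path condition, and Section 4 translates the problem into harmonic functions. Section 5 proves the planar bound, and Section 6 constructs networks that attain it. Section 7 treats grids, and Section 8 concludes.

## 2 Definitions

A road network is a finite connected graph $G$ on a vertex set $V$, with $|V|\ge2$. Each edge $uv$ carries two flows, $f_{uv}$ and $f_{vu}$. At every vertex,

$$\sum_u f_{uv}-\sum_u f_{vu}+S_v=0. \tag{1}$$

The **balancing flow** $S_v$ is unknown on a given set $B$ of **centroids** and is zero elsewhere.

The **turning ratios** are known numbers $c_{vu}>0$, one for each arc, with $\sum_u c_{vu}=1$. If $x_v$ is the total flow leaving $v$, then

$$f_{vu}=c_{vu}x_v. \tag{2}$$

This is equivalent to the turning factor relation that Morrison and Martonosi use to build their flow calculation matrix $\mathbf F$. The ratios are **equal** if $c_{vu}=1/\deg v$ on every arc.

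Sensors occupy a nonempty set $M\subseteq V$ and report the flow on every arc entering or leaving a vertex of $M$. Let $A(M)$ be the set of vertices outside $M$ with a neighbor in $M$. By (2), the readings are equivalent to the values of $x$ on $M\cup A(M)$.

**Definition 2.1.** The **ambiguity** $\nu$ is the dimension of the space of solutions of (1) and (2) for which every reading is zero.

Thus $\nu$ is the nullity of $\mathbf F$, and the flow is calculable exactly when $\nu=0$. Requiring positive flows does not remove the ambiguity, because a small perturbation of a strictly positive flow is strictly positive.

## 3 The B-path condition and a first example

Let $k=|B-M|$, and assume $k\ge1$. A **B-path** is a path in $G-M$ from a centroid to a vertex of $A(M)$. It may consist of one vertex. The **B-path condition** holds if there are $k$ vertex-disjoint B-paths. Each unmonitored centroid then starts one of the paths, so no path contains a second centroid.

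**Theorem 3.1** (Morrison and Martonosi, 2011). *If $\nu=0$, the B-path condition holds. The converse is true if deleting $M$ and all edges with both ends in $A(M)$ leaves a forest.*

**Definition 3.2.** Given $k$ disjoint B-paths, assign each to a sensor adjacent to its last vertex. If $s$ sensors receive at least one path, and the $i$th receives $d_i$, we call $d_1,\dots,d_s$ the **loads**.

Without planarity the loads give little information. Join one sensor to vertices $a_1,\dots,a_k$, join each $a_i$ to all of $k$ centroids, and use equal turning ratios. Any change in the outflows of the centroids that sums to zero is invisible to the sensor, so $\nu=k-1$. This network is nonplanar for $k\ge3$. We ask how large $\nu$ can be when roads do not cross.

## 4 SLP and harmonic functions

Since $G$ is connected, there is a positive vector $\pi$ with $\pi_v=\sum_u\pi_uc_{uv}$. Put $h(v)=x_v/\pi_v$ and $p_{vu}=\pi_uc_{uv}/\pi_v$. The numbers $p_{vu}$ are positive on arcs and satisfy $\sum_u p_{vu}=1$. At a vertex $v\notin B$, equation (1) becomes

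$$h(v)=\sum_u p_{vu}h(u). \tag{3}$$

We then call $h$ **harmonic** at $v$. At a centroid, (1) only determines $S_v$. Hence $\nu=\dim K$, where

$$K=\{h\in\mathbb R^V:\ h\text{ is harmonic off }B,\ \ h=0\text{ on }M\cup A(M)\}.$$

A **sign domain** of a function $h$ on a graph is a component of the subgraph induced by $\{h>0\}$ or of the subgraph induced by $\{h<0\}$. We use the following form of the maximum principle.

**Lemma 4.1.** *Let $h$ be harmonic off $B$ on a connected graph, and suppose $h$ vanishes somewhere. On each sign domain, the maximum of $|h|$ is attained at a centroid.*

*Proof.* Take a positive domain, and suppose none of its maximizers is a centroid. No neighbor of a maximizer has a larger value, so (3) forces every neighbor to be a maximizer too. By connectivity $h$ is a positive constant, a contradiction. For a negative domain, use $-h$. ∎

Our examples use positive **conductances** $w_{uv}=w_{vu}$, with turning ratios $c_{vu}=w_{vu}/\sum_{u'}w_{vu'}$. In this case $p_{vu}=c_{vu}$. Unit conductances on a simple graph give equal turning ratios.

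Let $\Gamma$ be a connected graph with conductances, and let $Z$ and $B$ be disjoint sets of $k$ vertices each. Every $\beta\in\mathbb R^B$ has a unique extension that is harmonic off $B$. Write $\mathbf H\beta$ for its restriction to $Z$. We call $\mathbf H$ the **hitting matrix**, since row $z$ is the distribution of the first centroid reached by the random walk from $z$. Its rows sum to one.

**Lemma 4.2.**

*(a) If $\mathbf H$ is nonsingular, then $\Gamma$ has $k$ vertex-disjoint paths from $B$ to $Z$.*

*(b) Form $G$ by adding to $\Gamma$ a set $M$ of sensors with $A(M)=Z$, and give the new edges any positive conductances. Then $\nu\ge k-\operatorname{rank}\mathbf H$.*

*Proof.* Part (a) is the necessity argument of Theorem 3.1 in the present language. If the paths do not exist, Menger's theorem gives a set $C$ of fewer than $k$ vertices meeting every path from $B$ to $Z$. Some $\beta\ne0$ has an extension that vanishes on $C$. By Lemma 4.1, every sign domain of this extension contains a centroid. The domains avoid $C$, so they avoid $Z$, and $\mathbf H\beta=0$.

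For (b), take $\beta\in\ker\mathbf H$, extend it harmonically on $\Gamma$, and assign the value zero to $M$. Both ends of each new edge have value zero, so the resulting function belongs to $K$. ∎

## 5 A new bound for planar networks

**Theorem 5.1.** *Let $G$ be planar and satisfy the B-path condition with loads $d_1,\dots,d_s$. For all positive turning ratios,*

$$\nu\le\sum_{i=1}^s\left\lfloor\frac{d_i}{2}\right\rfloor+s-1. \tag{4}$$

*Equivalently, $k-\nu\ge1+\sum_i(\lceil d_i/2\rceil-1)$.*

The proof compares two counts of sign domains. Planarity forces a function in $K$ of maximal support to have many domains. Arguments of this kind are familiar from van der Holst (1995), and Bou-Rabee et al. (2023) use one to prove unique continuation on periodic planar graphs.

In the other direction, a large space $K$ contains a function of maximal support with few domains. This is the content of the next lemma. It is similar in spirit to the result of Urschel (2018) on choosing an eigenvector with a small nodal decomposition.

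**Lemma 5.2.** *Let $J$ be a connected graph on a set $X$, and let $T\subseteq X$. Let $L\subseteq\mathbb R^X$ be a subspace of dimension $n\ge1$ on which no coordinate vanishes identically. Suppose that, for every $h\in L$, the maximum of $|h|$ on each sign domain is attained in $T$. Then some $h\in L$ has no zeros and has at most $|T|-n+1$ sign domains.*

*Proof.* We use induction on $n$. If $n=1$, any nonzero $h\in L$ will do.

Let $n\ge2$, and write $\ell_v$ for the functional $h\mapsto h(v)$ on $L$. These functionals are nonzero and span the dual of $L$. Since $J$ is connected, some edge $uv$ has $\ell_u$ and $\ell_v$ independent. Choose $g\in L$ with $g(u)=g(v)=1$. The domain of $g$ containing $u$ and $v$ also contains some $b\in T$.

At least one of $\ell_u,\ell_v$ is not proportional to $\ell_b$. This domain therefore contains a path $b=v_0,v_1,\dots,v_j$ on which $\ell_{v_j}$ is the first functional not proportional to $\ell_b$. For $i<j$, the functional $\ell_{v_i}$ is a positive multiple of $\ell_b$, because $g$ is positive along the path.

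The functionals $\ell_{v_j}-\lambda\ell_b$ are pairwise nonproportional as $\lambda$ varies. Choose $\lambda>1$ so that this functional is proportional to no $\ell_x$, and let $L'$ be its kernel. Then $\dim L'=n-1$, and no coordinate vanishes identically on $L'$.

If $h\in L'$ and $h(b)\ne0$, the whole path lies in one sign domain of $h$, and $|h(v_j)|>|h(b)|$. So $b$ never attains the maximum on a domain. The induction hypothesis applies to $L'$ and $T-\{b\}$ and gives the result. ∎

Suppose now that $\nu\ge1$. We classify the vertices of $G$ as follows.

- A vertex is **active** if some member of $K$ is nonzero there. Let $X$ be the set of active vertices.
- A **frontier** vertex is an inactive vertex with an active neighbor. A **gate** is a frontier vertex that is not a centroid.
- All remaining vertices are **quiet**.

Every sensor is quiet, and $B\cap X\neq\varnothing$ by Lemma 4.1. If $h\in K$ has no zeros on $X$, then (3) shows that every gate has both a positive and a negative neighbor.

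**Lemma 5.3.** *Let $G^+$ be a plane graph containing $G[X]$, and let $Q_1,\dots,Q_t$, with $t\ge1$, be vertex-disjoint trees in $G^+-X$. Suppose $Q_i$ has $e_i\ge1$ marked leaves, each adjacent in $G^+$ to all the active neighbors of some gate. Then*

$$\nu\le|B\cap X|-1-\sum_{i=1}^t\left(\left\lceil\frac{e_i}{2}\right\rceil-1\right).$$

*Proof.* Keep only $G[X]$, the trees, and the edges from marked leaves to $X$. Contract each $Q_i$ to a vertex $q_i$, retaining parallel edges. The edges that came from one marked leaf are consecutive in the cyclic order around $q_i$.

Next we connect $X$ without creating crossings. Whenever $q_ix$ and $q_ix'$ are consecutive at $q_i$ and $x\ne x'$, draw an edge $xx'$ alongside them. In each component of the drawing, the vertices of $X$ now induce a connected graph. While the drawing is disconnected, choose a face incident with two components, and join a vertex of $X$ in one to a vertex of $X$ in the other. Such vertices exist because all neighbors of $q_i$ lie in $X$. Let $J$ be the resulting connected graph on $X$.

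Sign domains in $J$ are unions of sign domains in $G$. By Lemma 4.1, we may apply Lemma 5.2 to the restriction of $K$ to $X$, with $T=B\cap X$. We obtain $h\in K$ with no zeros on $X$, whose number $N$ of sign domains in $J$ satisfies

$$N\le|B\cap X|-\nu+1. \tag{5}$$

Each marked leaf contributes a sign change of $h$ around $q_i$. The number of changes around a cycle is even, so there are at least $2n_i$ of them, where $n_i=\lceil e_i/2\rceil$. At $q_i$ keep exactly $2n_i$ edges, with ends alternating in sign. Contract a spanning tree of each sign domain. Then delete the other edges of $J$ and any isolated vertices.

What remains is a plane bipartite multigraph with at most $N+t$ vertices and exactly $2\sum n_i$ edges. A face boundary that passes through $q_i$ goes from a domain of one sign to a domain of the other, so it has length at least four. Hence there are at most $\sum n_i$ faces. Euler's formula gives

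$$2\le(N+t)-2\sum n_i+\sum n_i.$$

Thus $N\ge2+\sum(n_i-1)$, and the lemma follows from (5). ∎

*Proof of Theorem 5.1.* We may assume $\nu\ge1$. For each active centroid, start at the sensor to which its B-path is assigned and follow the path backward. Stop at the first vertex that is not quiet. This vertex has a quiet neighbor, so it is a frontier vertex. It is a gate, because the only centroid on the path is active.

The segments starting at the $i$th sensor form a tree with $e_i\le d_i$ gates as marked leaves. These trees are disjoint, and $\sum e_i=|B\cap X|\ge1$. Apply Lemma 5.3 with $G^+=G$ to the trees with $e_i\ge1$. It gives

$$\nu\le\sum_{i:\,e_i\ge1}\left(\left\lfloor\frac{e_i}{2}\right\rfloor+1\right)-1,$$

which implies (4). ∎

For example, if all the paths end at one sensor, then $\nu\le\lfloor k/2\rfloor$, in contrast with the nonplanar network of Section 3. The proof also shows that there are at least $|B\cap X|$ gates, a fact we use in Section 7.

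## 6 Networks that attain the bound

When every load is at most two, (4) says only that $\nu\le k-1$. Even this cannot be improved.

**Theorem 6.1.** *For all positive integers $d_1,\dots,d_s$, there is a simple planar road network with equal turning ratios and no monitored centroids that satisfies the B-path condition with these loads and has*

$$\nu=\sum_{i=1}^s\left\lfloor\frac{d_i}{2}\right\rfloor+s-1.$$

We place the sensors and the centroids at opposite ends of a cylinder, the graph studied by Lam and Pylyavskyy (2012). The centroids produce only functions that are even under a reflection. The cylinder shifts the phase of every nonconstant Fourier mode by a quarter period, which turns even functions into constants plus odd functions. The sensors are arranged to see few odd functions.

We first carry this out with one-way transitions. Three lemmas prepare for the proof of the theorem.

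Let $q=2k+1$, and let $\sigma$ be the shift $(\sigma g)(x)=g(x+1)$ on functions on $\mathbb Z_q$. For vectors $a_1,\dots,a_N\in(0,1)^q$, define

$$\mathbf P(a)=\mathbf P_1\cdots\mathbf P_N,\qquad \mathbf P_y=\mathbf I+\operatorname{diag}(a_y)(\sigma-\mathbf I).$$

Each factor is a stochastic matrix.

**Lemma 6.2.** *There are $N$ and $a$ such that*

*(a) the derivative of $\mathbf P$ at $a$ maps onto the space $\mathcal T$ of $q\times q$ matrices with zero row sums;*

*(b) $\mathbf P(a)$ maps every even function to a constant plus an odd function.*

*Proof.* We take each $a_y$ to be a constant vector, with value $\alpha_y$. Put $\zeta=e^{2\pi i/q}$ and $\chi_l(x)=\zeta^{lx}$. Then

$$\mathbf P_y\chi_l=\tau_l(\alpha_y)\chi_l,\qquad\tau_l(\alpha)=1+\alpha(\zeta^l-1).$$

These eigenvalues are nonzero because $q$ is odd. For $l\ne0$, put $\eta_l=1/(\zeta^l-1)$. The numbers $\eta_l$ are distinct and nonreal.

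Write $\mathbf C_y=\mathbf P_1\cdots\mathbf P_y$. The derivative of $\mathbf P$ with respect to $a_y$ in direction $\xi$, multiplied on the right by $\mathbf P^{-1}$, is

$$\mathbf C_{y-1}\operatorname{diag}(\xi)(\sigma-\mathbf I)\mathbf C_y^{-1}.$$

Right multiplication by $\mathbf P^{-1}$ is an automorphism of $\mathcal T$, and surjectivity can be checked over $\mathbb C$. For $\xi=\chi_d$, the operator above annihilates $\chi_0$. For $l\ne0$, it acts by

$$\chi_l\longmapsto\frac1{\alpha_y+\eta_l}\left(\prod_{u<y}\frac{\tau_{l+d}(\alpha_u)}{\tau_l(\alpha_u)}\right)\chi_{l+d}. \tag{6}$$

To prove (a), it suffices that for each $d\in\mathbb Z_q$ the coefficient vectors in (6), indexed by $l\ne0$, span $\mathbb C^{q-1}$ as $y$ varies.

Choose $\alpha_1=\dots=\alpha_{q-1}=1/2$. For $d\ne0$, these layers give a Vandermonde matrix with nonzero column factors, whose nodes are $(1+\zeta^d\zeta^l)/(1+\zeta^l)$. The nodes are distinct, since $z\mapsto(1+\zeta^dz)/(1+z)$ is an invertible Möbius map. Choose the next $q-1$ values $\alpha_y$ to be distinct. For $d=0$, they give the nonsingular Cauchy matrix $\bigl(1/(\alpha_y+\eta_l)\bigr)$. This proves (a), which remains true when further layers of the same form are appended.

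For (b), let $\theta_j(\alpha)$ be a continuous argument of $\tau_j(\alpha)$, and put $\theta=(\theta_1,\dots,\theta_k)$. The derivatives

$$\theta_j'(\alpha)=\frac1{2i}\left(\frac1{\alpha+\eta_j}-\frac1{\alpha+\eta_{-j}}\right)$$

are linearly independent functions on $(0,1)$, because their $2k$ poles are distinct. Hence $\theta'(\gamma_1),\dots,\theta'(\gamma_k)$ form a basis of $\mathbb R^k$ for some $\gamma_1,\dots,\gamma_k\in(0,1)$.

By the inverse function theorem, the set of sums of $k$ values of $\theta$ contains a cube of some side $\delta>0$. The set of sums of $nk$ values then contains a cube of side $n\delta$. For large $n$, this cube covers $(\mathbb R/2\pi\mathbb Z)^k$.

We can therefore append layers so that $\mathbf P\chi_j=i\rho_j\chi_j$ with $\rho_j>0$, for all $j=1,\dots,k$. The real matrix $\mathbf P$ then fixes constants and sends $\cos(2\pi jx/q)$ to $-\rho_j\sin(2\pi jx/q)$. This proves (b). ∎

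Part (a) lets us add roads without changing the hitting matrix. We use the implicit function theorem in the following form.

> $(\ast)$ Let $\Phi(u,\varepsilon)$ be smooth near $(u_0,0)$, with values in an affine space, and let its derivative in $u$ be surjective there. For all small $\varepsilon$, there is a point $u$ near $u_0$ at which $\Phi(u,\varepsilon)=\Phi(u_0,0)$ and the derivative in $u$ is still surjective.

We also use a standard fact about absorbing Markov chains. If some coefficients in (3) are zero, but every vertex can reach $B$ along positive coefficients, then the equations off $B$ are still nonsingular. Their solution is therefore smooth in the coefficients near such a point.

Call a graph with conductances and terminal sets $Z,B$ **regular** if the derivative of $\mathbf H$ with respect to the conductances maps onto the $k\times k$ matrices with zero row sums.

**Lemma 6.3.** *Let $t_1,\dots,t_s\ge1$ be integers, and put $k=2\sum t_i$ and $r=1+\sum(t_i-1)$. There is a regular network $\Gamma$ with $\operatorname{rank}\mathbf H\le r$, and a partition of $Z$ into sets $Z_i$ of size $2t_i$, with the following property. If a new vertex $m_i$ is joined to all of $Z_i$ for each $i$, the resulting graph $\Gamma^+$ is planar, and its vertices other than the $m_i$ have degree at most four.*

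*Proof.* Take $N$ and $a$ from Lemma 6.2. Place vertices $(y,x)$, for $0\le y\le N$ and $x\in\mathbb Z_q$, on $N+1$ parallel circles of a sphere. For $y\ge1$, join $(y-1,x)$ to $(y,x)$ and to $(y,x+1)$. Give these steps the transition probabilities in $\mathbf P_y$. The edges between consecutive circles form a zigzag cycle, so the graph is connected and has no crossings.

In each of the two remaining caps, consider the $k$ disjoint chords joining position $j$ to position $-j$, for $1\le j\le k$.

In the cap at circle $N$, put a centroid $b_j$ on chord $j$ and join it to both ends. Also join $(N,0)$ to $b_1$. Each vertex of circle $N$ steps to its centroid with probability one. Let $\mathbf W$ be the $q\times k$ matrix of these steps. Its columns are independent even functions.

In the cap at circle $0$, allot $t_i+1$ consecutive chords to each index $i$. There are enough chords, since $t_i+1\le2t_i$. We place the $2t_i$ vertices of $Z_i$ as follows.

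- On the first and on the last allotted chord, put one vertex joined to both ends. It steps to each end with probability $1/2$.
- On each of the other $t_i-1$ chords, put two vertices. Each is joined only to the nearer end and steps there with probability one.

All of $Z_i$ lies on one face, between the first and last allotted chords, and $m_i$ can be placed in that face. The degree bound is immediate. Let $\mathbf U$ be the $k\times q$ matrix of steps from $Z$. Its rows have disjoint supports, so they are independent.

For these one-way transitions, the hitting matrix is $\mathbf U\mathbf P(a)\mathbf W$. The image under $\mathbf U$ of an odd function vanishes on the vertices of the first kind and takes opposite values on each pair of the second kind. By Lemma 6.2(b), the rank is at most $1+\sum(t_i-1)=r$.

Let $\mathbf U'$ be a right inverse of $\mathbf U$, and let $\mathbf W'$ be a left inverse of $\mathbf W$. Since $\mathbf W\mathbf1=\mathbf1$, we have $\mathbf W'\mathbf1=\mathbf1$. If a $k\times k$ matrix $\mathbf Y$ has zero row sums, then $\mathbf U'\mathbf Y\mathbf W'\in\mathcal T$ and $\mathbf U(\mathbf U'\mathbf Y\mathbf W')\mathbf W=\mathbf Y$. By Lemma 6.2(a), the derivative of $\mathbf U\mathbf P(a)\mathbf W$ maps onto the matrices with zero row sums.

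It remains to make the roads two-way. Assign level $0$ to $Z$, level $y+1$ to circle $y$, and level $N+2$ to $B$. Give each edge from level $n$ to level $n+1$ a conductance equal to $\varepsilon^{-n}$ times its transition probability. Off $B$, the resulting coefficients in (3) extend smoothly to $\varepsilon=0$, where they are the one-way probabilities.

By $(\ast)$, a small $\varepsilon>0$ and a nearby $a$ give exactly the same hitting matrix, with surjective derivative in $a$. Since $a$ enters only through the conductances, this network is regular. ∎

**Lemma 6.4.** *Let $\Gamma$ be regular, and let $\Gamma'$ be a connected graph containing a subdivision of $\Gamma$. With the same terminal sets, some positive conductances on $\Gamma'$ give the same hitting matrix as $\Gamma$.*

*Proof.* If an edge of conductance $w$ has been divided into $n$ edges, give each of them conductance $nw$. This leaves the hitting matrix unchanged. Give all other edges of $\Gamma'$ conductance $\varepsilon$.

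At a vertex outside the subdivision, the coefficients in (3) do not depend on $\varepsilon$. At a vertex of the subdivision, they extend smoothly to $\varepsilon=0$. When $\varepsilon=0$, every vertex can reach $B$, and the equations on the subdivision involve no outside vertex. The hitting matrix is then that of $\Gamma$, for every choice of $w$. Now apply $(\ast)$. ∎

To obtain equal turning ratios, we first need rational conductances. For this we recall a result on electrical networks.

The **response matrix** of a network on a set of vertices is the Schur complement of its weighted Laplacian onto that set. A **circular planar** graph is drawn in a disc, with $n$ designated **nodes** on the boundary circle. It is **well-connected** if, for every $j$, any two sets of $j$ nodes lying on disjoint arcs are joined by $j$ vertex-disjoint paths through no other nodes.

**Theorem 6.5** (Colin de Verdière, 1994; Curtis et al., 1998; Kenyon and Wilson, 2017). *For each $n\ge2$, there are a connected, well-connected circular planar graph $\Sigma_n$ with $n$ nodes, and an open subset $\Omega_n$ of the space of symmetric $n\times n$ matrices with zero row sums, with the following properties.*

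*(a) Every well-connected circular planar network with $n$ nodes and positive conductances has its response matrix on the nodes in $\Omega_n$.*

*(b) Every $\Lambda\in\Omega_n$ is the response matrix of $\Sigma_n$ for unique positive conductances. These conductances are rational if $\Lambda$ is rational.*

The last assertion follows from the recovery formulas of Kenyon and Wilson (2017, Section 3.1), which express the conductances as ratios of products of Pfaffians built from $\Lambda$.

*Proof of Theorem 6.1.* First suppose that $d_i=2t_i$ for all $i$. Take $\Gamma$, $\Gamma^+$ and $r$ from Lemma 6.3.

*Cutting to a disc.* In a polygonal drawing of $\Gamma^+$ on the sphere, the vertices $m_i$ and their edges form disjoint stars. Connect the stars and the centroids by auxiliary arcs in general position, so as to form a topological tree $\Theta$ that meets $\Gamma$ in a finite set $T$. Subdivide edges so that every point of $T$ is a vertex. Note that $Z\cup B\subseteq T$.

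Cutting the sphere along $\Theta$ produces a disc. Each point of $T$ has one or more copies on its boundary. We take all these copies as nodes and let $n$ be their number.

Superimpose a drawing of $\Sigma_n$ with these nodes, in general position, and turn the crossings into vertices. The resulting circular planar graph is well-connected, because it contains a subdivision of $\Sigma_n$. Closing the cut turns it into a connected graph $\Gamma'$ containing a subdivision of $\Gamma$. (Loops and parallel edges are allowed at this stage.) By Lemma 6.4, $\Gamma'$ has conductances with $\operatorname{rank}\mathbf H\le r$. Let $\Lambda_0\in\Omega_n$ be the response matrix of the corresponding network in the disc.

For $\Lambda\in\Omega_n$, give $\Sigma_n$ the conductances that realize $\Lambda$, and close the cut. This gives conductances on a fixed connected graph $\Gamma^*$, to which the stars can be restored without crossings.

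The response matrix of $\Gamma^*$ on $T$ is obtained from $\Lambda$ by adding together the rows, and the columns, of identified nodes. Its response matrix $\mathbf R(\Lambda)$ on $Z\cup B$ is a further Schur complement. So $\mathbf R(\Lambda)$ is continuous in $\Lambda$, and it is rational when $\Lambda$ is. The same computation shows that $\mathbf R(\Lambda_0)$ is the response matrix of $\Gamma'$ on $Z\cup B$.

Consider the function that equals $\beta$ on $B$, equals zero on $Z$, and is harmonic elsewhere. It is also harmonic on $Z$ exactly when $\mathbf R(\Lambda)_{Z,B}\,\beta=0$. Hence the block $\mathbf R(\Lambda)_{Z,B}$ and the hitting matrix have the same kernel. In particular, $\mathbf Y_0=\mathbf R(\Lambda_0)_{Z,B}$ has rank at most $r$.

*Prescribing the block.* Fix one copy $\hat v$ of each $v\in Z\cup B$. Let $\Lambda'$ be near $\Lambda_0$, and let $\mathbf Y$ be any $k\times k$ matrix near $\mathbf Y_0$. For each $z\in Z$ and $b\in B$, add $\mathbf Y_{zb}-\mathbf R(\Lambda')_{zb}$ to the entries $(\hat z,\hat b)$ and $(\hat b,\hat z)$ of $\Lambda'$. Then adjust the diagonal to restore zero row sums.

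The result $\Lambda''$ is near $\Lambda_0$, so it lies in $\Omega_n$. We have changed only the block retained in the Schur complement, so $\mathbf R(\Lambda'')_{Z,B}=\mathbf Y$. We use this twice.

First take $\mathbf Y$ nonsingular. Lemma 4.2(a) shows that the graph $\Gamma^*$ has $k$ disjoint paths from $B$ to $Z$.

Next take $\Lambda'$ rational, and take $\mathbf Y$ rational of rank at most $r$. Such a $\mathbf Y$ is found by factoring $\mathbf Y_0$ into a $k\times r$ and an $r\times k$ matrix and approximating both factors. Then $\Lambda''$ is rational. By Theorem 6.5, $\Gamma^*$ has rational conductances with $\operatorname{rank}\mathbf H\le r$.

*Equal turning ratios.* Delete any loops and scale these conductances to integers. Replace each edge of conductance $w$ by $w$ parallel paths of length two with unit conductances. This has the effect of halving every conductance, so $\mathbf H$ is unchanged. The new graph is simple and planar, and it still has the $k$ disjoint paths.

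Restore the stars with unit conductances, and monitor $m_1,\dots,m_s$. Every vertex of $Z$ ends one path, so the loads are $2t_1,\dots,2t_s$. Lemma 4.2(b) gives $\nu\ge k-r$.

*Odd loads.* In general, perform this construction with $t_i=\lceil d_i/2\rceil$. For each odd $d_i$, choose one path assigned to $m_i$ and make its centroid an ordinary vertex. Each such change lowers $k$ by one and adds one linear equation to the definition of $K$, so $\nu\ge k-r$ remains true. Now $k-r$ equals the right side of (4), and Theorem 5.1 gives equality. ∎

**Corollary 6.6.** *For every $k\ge1$, there is a planar network with equal turning ratios, $k$ centroids and $k$ vertex-disjoint B-paths in which the possible vectors of sensor readings span a space of dimension one.*

*Proof.* Take $k$ loads equal to one. The solutions of (1) and (2) form a space of dimension $k$, and $\nu=k-1$. ∎

## 7 Applications to sensor placement on grids

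We now turn to the city grids considered by Morrison and Martonosi (2011). A **rectangular grid** is the Cartesian product of two paths, each with at least two vertices. A sensor in its interior observes four roads, whether or not four B-paths arrive there. This yields a guarantee that does not depend on the loads.

**Theorem 7.1.** *Let $G$ be a rectangular grid with $k\ge1$ unmonitored centroids that satisfies the B-path condition. For all positive turning ratios,*

$$\nu\le\left\lfloor\frac{3k-2}{4}\right\rfloor.$$

*For every $k\ge1$, equality holds for some square grid, some placement satisfying the condition, and some positive turning ratios.*

*Proof.* For the upper bound, assume $\nu\ge1$ and classify the vertices as in Section 5. Put $k_1=|B\cap X|$ and $k_0=k-k_1$. There are at least $k_1$ gates and at most $k_0$ frontier centroids.

Add a vertex $\infty$ in the outer face, regard it as quiet, and join it to every quiet boundary vertex. In each unit square with two opposite quiet corners, draw one diagonal joining such a pair. Let $R_0,R_1,\dots,R_t$ be the components of the subgraph induced by the quiet vertices, with $\infty\in R_0$. Let $e_i$ be the number of gates adjacent to $R_i$, and let $g_i$ be the number of frontier centroids adjacent to $R_i$.

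If a vertex has two quiet neighbors in perpendicular directions, they belong to the same component. A frontier vertex is therefore adjacent to at most two components. If it is adjacent to two, it has exactly two quiet neighbors, on opposite sides. It follows that

$$\sum e_i\ge k_1,\qquad\sum g_i\le2k_0. \tag{7}$$

For $i\ge1$, the component $R_i$ contains no boundary vertex. Stepping outward from a highest, a lowest, a leftmost and a rightmost vertex of $R_i$ reaches four distinct frontier vertices. Hence $e_i+g_i\ge4$.

If a gate is adjacent to two components, its other two neighbors are both active. Split it into two copies, each joined to one of the quiet neighbors and to both active neighbors. The quiet neighbors are on opposite sides, so the drawing remains plane.

Take a spanning tree of each $R_i$ and attach its $e_i$ gates, or their copies, as marked leaves. These trees are disjoint, and Lemma 5.3 applies to those with $e_i\ge1$. It gives

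$$\nu\le k_1-1-\sum_{i=0}^t\varphi(e_i),\qquad\varphi(e)=\max\{\lceil e/2\rceil-1,\,0\}.$$

We have $\varphi(e)\ge e/4$ for $e\ge3$, and so $\varphi(e_0)\ge(e_0-2)/4$ in all cases. For $i\ge1$ we have $\varphi(e_i)\ge(e_i-g_i)/4$, because $e_i\le2$ implies $g_i\ge e_i$. Using (7),

$$\nu\le k_1-1-\frac{k_1-2-2k_0}{4}=\frac{3k_1+2k_0-2}{4}\le\frac{3k-2}{4}.$$

For sharpness, put $n=\lceil(k-2)/4\rceil$. Apply Lemma 6.3 with $n$ indices having $t_i=2$ and one further index having $t_i=1$. The network has $4n+2\ge k$ centroids, and $r=n+1$. By regularity, some nearby conductances make its hitting matrix nonsingular. It therefore has $4n+2$ disjoint paths from $B$ to $Z$, by Lemma 4.2(a).

The graph $\Gamma^+$ is planar and has maximum degree four. Embed it with the sensor of degree two on the outer face. Every plane graph of maximum degree four has a drawing with the same embedding in which the edges are internally disjoint grid paths (Tamassia, 1987).

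In such a drawing, the two edges at the sensor of degree two form one arc bordering the outer face. Refine the grid, reroute part of this arc through the outer face to a corner of an enclosing square, and move the sensor along the arc to that corner. We obtain a subdivision of $\Gamma^+$ in a square grid $G$ that uses every grid edge at every sensor.

Deleting the sensors from this subdivision leaves a subdivision of $\Gamma$ with a pendant path, possibly of length zero, at each vertex of $Z$. The far ends of these paths form $A(M)$. A function that is harmonic off $B$ is constant along each pendant path. With conductances assigned to subdivided edges as in Lemma 6.4, and with $A(M)$ in place of $Z$, this network is therefore regular and has the same hitting matrix as $\Gamma$.

This network is connected and contains every neighbor of $M$, so $G-M$ is connected. Lemma 6.4 supplies positive conductances on all of $G-M$ with $\operatorname{rank}\mathbf H\le n+1$. Lemma 4.2(b) then gives $\nu\ge(4n+2)-(n+1)$.

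Finally, make $4n+2-k$ of the centroids ordinary vertices. The B-path condition still holds, and each change lowers $\nu$ by at most one. Hence $\nu\ge k-n-1=\lfloor(3k-2)/4\rfloor$. ∎

For example, suppose a planner finds disjoint B-paths for all $102$ unmonitored centroids of a grid. For any positive turning ratios, at most $76$ degrees of freedom remain undetermined, and there are grids on which exactly $76$ do. On a general planar network passing the same test, as many as $101$ can remain.

## 8 Conclusions

We have found the largest ambiguity that the B-path condition permits on planar two-way networks with positive turning ratios. It is $\sum\lfloor d_i/2\rfloor+s-1$ for prescribed loads, and it is $\lfloor(3k-2)/4\rfloor$ on rectangular grids. Disjoint B-paths can guarantee many independent measurements in the plane when they arrive at sensors in groups of three or more. When they arrive singly or in pairs, they guarantee only one.

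These are worst-case results, and we have not estimated the size of the extremal networks. The planar examples have equal turning ratios, whereas the ratios in the grid examples are specially chosen. We leave open the largest ambiguity on a full grid with equal turning ratios.
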